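# Balanced Sampling and the Optimal Number of Rows for Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the number of rows needed, in the worst case, to span a rank-$k$ approximation of a real matrix with squared Frobenius error at most $(1+\epsilon)$ times the optimum is
$$\left\lceil k/\epsilon+\Theta\big(\min\{k,\ \epsilon k^2\}\big)\right\rceil$$
for all $k\ge2$ and $0<\epsilon\le1$. For $\epsilon\le 1/(400k^2)$ our upper and lower bounds differ by at most one row, and if $k/\epsilon$ is also an integer, the answer is exactly $k/\epsilon+1$. The best earlier bounds were $k/\epsilon$ from below and, even with no constraint on the rank, $k/\epsilon+k-1$ from above. The latter comes from volume sampling. We improve on it by a dependent sampling scheme that keeps the second moments of the sample balanced.

## 1 Introduction

Let $A$ be a real $m\times n$ matrix and let $A_k$ be its best rank-$k$ approximation, obtained by truncating the Singular Value Decomposition. The rows of $A_k$ may depend on every row of $A$, and one often wants an approximation built from only a few. Define $R(k,\epsilon)$ as the least $r$ such that every real matrix $A$ has a set $S$ of at most $r$ rows, and a matrix $\tilde A_k$ of rank at most $k$ with rows in $\mathrm{span}(S)$, satisfying
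$$\|A-\tilde A_k\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2 .$$

Following the additive-error bound of Frieze, Kannan and Vempala [13], Deshpande et al. [8] proved $R(k,\epsilon)=O(k^2/\epsilon)$. Deshpande and Vempala then obtained the following bound, along with a lower bound of $k/(2\epsilon)$.

**Theorem 1 ([9]).** $R(k,\epsilon)\le 4k/\epsilon+2k\log(k+1)$.

Boutsidis, Drineas and Magdon-Ismail [4] reduced this to $(2+o(1))k/\epsilon$, and Boutsidis and Woodruff [5] showed how to find $O(k/\epsilon)$ suitable rows in nearly input-sparsity time. Guruswami and Sinop [14] studied the version in which $A$ is projected onto all of $\mathrm{span}(S)$, with no rank constraint. They proved that volume sampling $r$ rows gives an expected error ratio of at most $1+k/(r-k+1)$, so that $\lceil k/\epsilon\rceil+k-1$ rows suffice. They also showed that on the matrices of [9] no $r$ rows achieve a ratio below $1+k/r-o(1)$.

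More recently, Epperly [12] gave nearly optimal bounds for adaptive sampling in the form of randomly pivoted Cholesky. Borodow [3] studied the leading constants in a related selection problem, unweighted least squares with bounded leverage and a fixed number of labels.

With or without the rank constraint, these results leave a gap of at least $k-1$ rows. A better bound on the expected error of volume sampling cannot close it, since the bound of [14] is approached by matrices with $k$ very large singular values and a long flat tail. Are the extra $k-1$ rows necessary, or can another way of choosing rows avoid them?

### 1.1 Our Results

The answer depends on the size of $\epsilon k$. Our main result is the following upper bound.

**Theorem 2.** *For all $k\ge1$ and $\epsilon>0$,*
$$R(k,\epsilon)\le\left\lceil \frac k\epsilon+\min\{k-1,\ 400\,\epsilon k^2\}\right\rceil .$$

The contribution here is the term $400\,\epsilon k^2$. The term $k-1$ comes from the usual volume sampling calculation and is included to cover all $\epsilon$. The additive term is optimal up to a constant factor, even without the rank constraint.

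**Theorem 3.** *For all $k\ge2$ and $0<\epsilon\le1$ there is a matrix $A$ such that every set $S$ of rows with $\|A-\pi_{\mathrm{span}(S)}(A)\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2$ has*
$$|S|\ge\frac k\epsilon+\frac1{150}\min\{k,\ \epsilon k^2\}.$$

So $\Omega(k)$ extra rows are necessary when $\epsilon=\Omega(1/k)$, while $o(k)$ suffice when $\epsilon=o(1/k)$. For smaller $\epsilon$ the two theorems give the following at once.

**Corollary 4.** *If $k\ge2$ and $\epsilon\le1/(400k^2)$, then $\lfloor k/\epsilon\rfloor+1\le R(k,\epsilon)\le\lceil k/\epsilon\rceil+1$. In particular, $R(k,\epsilon)=k/\epsilon+1$ when $k/\epsilon$ is an integer.*

The new bound is algorithmic. In the range where it improves on volume sampling, the rows and the approximation can be found in time $O(Mk)+\tilde O((m+n)\,\mathrm{poly}(k/\epsilon))$, where $M$ counts the nonzero entries of $A$ (Theorem 12).

The proof has two main steps. First, we give a sampling procedure that is never worse in variance than independent sampling, and that estimates a chosen family of bounded sums with variance independent of the sample size (Theorem 5). Second, we run this procedure twice and let each sample correct the remaining imbalance of the other (Proposition 10).

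**Notation.** The matrix $\pi_{\mathrm{span}(S)}(A)$ is the row-wise orthogonal projection of $A$ onto the span of the rows in $S$. Vectors are columns, $\delta_i$ is the $i$-th standard basis vector, and $\mathbf 1$ is the all-ones vector. Matrices carry the inner product $\langle X,Y\rangle=\mathrm{tr}(X^TY)$. We write $\mathsf E_q$ and $\mathrm{Var}_q$ for the mean and variance under a distribution $q$. The notation $\tilde O$ hides polylogarithmic factors.

## 2 Sampling Techniques

We first describe the sampling procedure in general, and then apply it to the rows of a matrix. The last subsection records what we need from volume sampling.

### 2.1 Balanced Sampling

Let $p$ be a distribution on a finite set, let $s\ge2$ be an integer and let $\lambda>0$. Suppose each element $i$ carries a vector $f_i$ in a Euclidean space, with $\|f_i-f_j\|^2\le\lambda/2$ for all $i,j$. The following procedure draws $s$ elements, with repetitions allowed. After each draw it moves probability away from similar elements.

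1. Set $q=p$.
2. For $\ell=s,s-1,\dots,1$:
   - (a) Draw $i=i_\ell$ from $q$.
   - (b) Let $\bar f_j=f_j-\mathsf E_qf$ and $C=\mathsf E_q[\bar f\bar f^T]$. If $\ell\ge2$, replace $q$ by
   $$q'_j=q_j\left(1-\frac{\ell}{\ell-1}\big\langle\bar f_i,\ (\ell C+\lambda I)^{-1}\bar f_j\big\rangle\right).$$

By convexity, $\|\bar f_j\|^2\le\lambda/2$. The inner product in (b) is therefore at most $1/2$ in absolute value, and $q'\ge0$. Since $\mathsf E_q\bar f=0$, the $q'_j$ sum to one, and the mean of $q'$ over the draw of $i$ is $q$. Hence **every draw has marginal distribution $p$**.

Mean-preserving updates of sampling probabilities are familiar from the cube method of Deville and Tillé [10] and from Bondesson and Thorburn [2]. The next bound has the form of a ridge regression loss, as does the bound of Harshaw et al. [15] for the Gram–Schmidt walk design. Their design pays for balance with a factor greater than one on the residual term. We need this factor to be exactly one, because it will multiply the leading term $k/\epsilon$.

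**Theorem 5.** *For every real function $h$ on the ground set and every vector $\beta$,*
$$\mathrm{Var}\Big(\sum_{\ell=1}^s h_{i_\ell}\Big)\le s\,\mathrm{Var}_p\big(h-\langle\beta,f\rangle\big)+\lambda\|\beta\|^2 .$$

*Proof.* Define
$$\Phi_\ell(q)=\min_\beta\left\{\ell\,\mathrm{Var}_q\big(h-\langle\beta,f\rangle\big)+\lambda\|\beta\|^2\right\}.$$
We show by induction on $\ell\ge2$ that if $\ell$ draws remain and the current distribution is $q$, then the sum of $h$ over these draws has variance at most $\Phi_\ell(q)$.

Put $\bar h=h-\mathsf E_qh$ and $c=\mathsf E_q[\bar h\bar f]$. The minimizer and the minimum are
$$\beta_*=\ell(\ell C+\lambda I)^{-1}c,\qquad \Phi_\ell(q)=\ell\,\mathrm{Var}_q(h)-\ell\langle\beta_*,c\rangle .$$
If the next draw is $i$, the update rule gives $(\ell-1)(\mathsf E_{q'}h-\mathsf E_qh)=-\langle\beta_*,\bar f_i\rangle$. Given $i$, each later draw has marginal distribution $q'$. So the conditional mean of the sum is
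$$h_i+(\ell-1)\mathsf E_{q'}h=\ell\,\mathsf E_qh+\bar h_i-\langle\beta_*,\bar f_i\rangle .\tag{1}$$

For $\ell=2$, both draws have distribution $q$, and the covariance of their $h$-values is $\mathsf E[\bar h_i(\mathsf E_{q'}h-\mathsf E_qh)]=-\langle\beta_*,c\rangle$. The variance of the sum is thus $2\mathrm{Var}_q(h)-2\langle\beta_*,c\rangle=\Phi_2(q)$.

For $\ell\ge3$, let $g=h-\langle\beta_*,f\rangle$. By the law of total variance, (1) and the induction hypothesis, the variance of the sum is at most
$$\begin{aligned}
\mathrm{Var}_q(g)+\mathsf E\,\Phi_{\ell-1}(q')&\le\mathrm{Var}_q(g)+(\ell-1)\,\mathsf E\,\mathrm{Var}_{q'}(g)+\lambda\|\beta_*\|^2\\
&\le\ell\,\mathrm{Var}_q(g)+\lambda\|\beta_*\|^2=\Phi_\ell(q).
\end{aligned}$$
The second inequality holds because variance is concave in the distribution and $\mathsf Eq'=q$. □

### 2.2 Balanced Sampling of Rows

For the rest of Section 2, fix $U\in\mathbb R^{m\times k}$ and $E\in\mathbb R^{m\times n}$ with
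$$U^TU=I,\qquad U^TE=0,\qquad\|E\|_F=1,\tag{2}$$
and denote their rows by $u_i^T$ and $e_i^T$. In this subsection $k\ge2$. In the spirit of Drineas, Mahoney and Muthukrishnan [11], we mix leverage scores with residual lengths:
$$p_i=\frac12\left(\frac{\|u_i\|^2}k+\|e_i\|^2\right),\qquad F_i=\frac{u_iu_i^T}{p_i},\qquad G_i=\frac{u_ie_i^T}{p_i}.$$
Indices with $p_i=0$ correspond to zero rows and are ignored. By (2) and the A.M.-G.M. inequality,
$$\mathsf E_pF=I,\qquad\mathsf E_pG=0,\qquad\|F_i\|_F\le2k,\qquad\|G_i\|_F^2\le k.\tag{3}$$

Since $\langle F_i,F_j\rangle\ge0$, we have $\|F_i-F_j\|_F^2\le8k^2$. We may therefore run balanced sampling in the space of symmetric $k\times k$ matrices, with $f_i=F_i$ and $\lambda=16k^2$. From a run of length $s$ we form
$$W=\sum_{\ell=1}^s\frac{u_{i_\ell}\delta_{i_\ell}^T}{p_{i_\ell}}\in\mathbb R^{k\times m},\qquad\Delta=WU-sI .$$
The matrix $W$ has at most $s$ nonzero columns, $WU=\sum_\ell F_{i_\ell}$, and $WE=\sum_\ell G_{i_\ell}$. In particular, $\mathsf E[\Delta]=0$ and $\mathsf E[WE]=0$.

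**Corollary 6.** *For every fixed $Y\in\mathbb R^{k\times n}$,*
$$\mathsf E\|\Delta Y\|_F^2\le12k^3\|Y\|_F^2\qquad\text{and}\qquad\mathsf E\|WE-\Delta Y\|_F^2\le sk+12k^3\|Y\|_F^2 .$$

*Proof.* For $y\in\mathbb R^k$ and $1\le a\le k$, let $T_{a,y}=\frac12(\delta_ay^T+y\delta_a^T)$. Then $\langle T_{a,y},X\rangle=(Xy)_a$ for every symmetric $X$, and
$$\lambda\sum_{a=1}^k\|T_{a,y}\|_F^2=\lambda\,\frac{k+1}2\,\|y\|^2\le12k^3\|y\|^2.\tag{4}$$
Let $y$ be column $b$ of $Y$. The $(a,b)$ entry of $WE-\Delta Y$ is $\sum_\ell(h_{i_\ell}-\mathsf E_ph)$, where $h_i=(G_i)_{ab}-\langle T_{a,y},F_i\rangle$. By Theorem 5 with $\beta=-T_{a,y}$, its second moment is at most $s\,\mathsf E_p[G_{ab}^2]+\lambda\|T_{a,y}\|_F^2$. Summing over $a,b$ and using (3) and (4) gives the second inequality. The first follows in the same way with the term $G_i$ omitted. □

We also need $WU$ to be well conditioned. For this we use the matrix Freedman inequality.

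**Theorem 7 ([17]).** *Let $X_1,\dots,X_s$ be a martingale difference sequence of symmetric $k\times k$ matrices. Suppose that, almost surely, $\|X_j\|_2\le\rho$ for all $j$ and $\sum_j\mathsf E[X_j^2\mid\text{past}]\preceq vI$. Then for $x\ge0$,*
$$\Pr\Big[\lambda_{\max}\Big(\sum_jX_j\Big)\ge x\Big]\le k\exp\left(-\frac{x^2/2}{v+\rho x/3}\right).$$

**Lemma 8.** *If $s\ge200k^2$, then $WU\succeq\frac s2I$ with probability at least $1-k/s^3$.*

*Proof.* Let $X_\ell$ be the change in the conditional expectation of $WU$ when $i_\ell$ is revealed. Then $X_s,\dots,X_1$ are martingale differences with sum $\Delta$. Applying (1) to the linear functions $h_i=\langle T,F_i\rangle$, for which $c=CT$ and $T-\beta_*=\lambda(\ell C+\lambda I)^{-1}T$, gives
$$X_\ell=\lambda(\ell C+\lambda I)^{-1}\bar F_{i_\ell}\quad(\ell\ge2),\qquad X_1=\bar F_{i_1}.$$
Here $\bar F$ and the operator $C$ on symmetric matrices refer to the distribution in round $\ell$. It follows that $\|X_\ell\|_2\le\|X_\ell\|_F\le\sqrt{\lambda/2}<3k$.

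For $\ell\ge2$, the conditional covariance operator of $X_\ell$ is $\lambda^2C(\ell C+\lambda I)^{-2}$, whose norm is at most $\lambda/(4\ell)$. The same bound holds for $\ell=1$, because $\mathrm{tr}\,C=\frac12\sum_{i,j}q_iq_j\|F_i-F_j\|_F^2\le\lambda/4$. By (4), for every unit vector $y$,
$$y^T\mathsf E[X_\ell^2\mid\text{past}]\,y=\sum_a\mathsf E\big[\langle T_{a,y},X_\ell\rangle^2\mid\text{past}\big]\le\frac{3k^3}\ell .$$
Apply Theorem 7 to the matrices $-X_\ell$ with $\rho=3k$, $v=3k^3(1+\ln s)$ and $x=s/2$. Using $k^2\le s/200$ twice,
$$\frac{x^2/2}{v+\rho x/3}\ge\frac{25s}{k(103+3\ln s)}\ge\frac{350\sqrt s}{103+3\ln s}\ge3\ln s .$$
The last step follows from $\ln s\le\sqrt s$ and $\ln^2s\le3\sqrt s$. □

### 2.3 Volume Sampling

For small samples we use volume sampling. The next lemma is the calculation of [8, 14] in the limit where the top $k$ singular values are infinite. Closely related calculations appear in [1, 16]. We give the proof for completeness.

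**Lemma 9.** *For all $r\ge k\ge1$ there is a $Z\in\mathbb R^{k\times m}$ with at most $r$ nonzero columns such that $ZU=I$ and $\|ZE\|_F^2\le k/(r-k+1)$.*

*Proof.* If $r\ge m$, take $Z=U^T$. Otherwise let $\eta>0$ and $K=EE^T+\eta I$, so that $KU=\eta U$. Let $\Theta_j$ be the $j$-th elementary symmetric function of the $m-k$ eigenvalues of $K$ on the orthogonal complement of the columns of $U$. Then $\Theta_1\le1+m\eta$ and $(j+1)\Theta_{j+1}\le\Theta_1\Theta_j$.

For $|S|=r$, let $K_S$ be the principal submatrix of $K$ on $S$, let $U_S$ consist of the rows of $U$ in $S$, and put $J_S=U_S^TK_S^{-1}U_S$. Then
$$\sum_S\det K_S\,\det(I+xJ_S)=\sum_S\det(K_S+xU_SU_S^T),$$
which is the $r$-th elementary symmetric function of the eigenvalues of $K+xUU^T$. Compare coefficients of $x^k$. Then delete column $a$ of $U$ and compare coefficients of $x^{k-1}$. This gives
$$\sum_S\det K_S\det J_S=\Theta_{r-k}>0,\qquad\sum_S\det K_S\,(\mathrm{adj}\,J_S)_{aa}=\Theta_{r-k+1}+\eta\,\Theta_{r-k}.$$
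All terms are nonnegative. Summing over $a$ and averaging, we find an $S$ with $J_S$ invertible and
$$\mathrm{tr}\,J_S^{-1}\le k\left(\eta+\frac{1+m\eta}{r-k+1}\right).$$
Let $Z$ equal $J_S^{-1}U_S^TK_S^{-1}$ on the columns in $S$ and zero elsewhere. Then $ZU=I$ and $\|ZE\|_F^2\le\mathrm{tr}(ZKZ^T)=\mathrm{tr}\,J_S^{-1}$.

The admissible matrices $Z$ form a finite union of affine spaces, so $\|ZE\|_F^2$ attains its minimum over them. Letting $\eta\to0$ finishes the proof. □

## 3 Low-rank approximation from few rows

We now turn balanced samples into a rank-$k$ approximation, first as an existence statement and then as an algorithm.

### 3.1 Existence

We use a standard reduction (see [4]). Let $U\in\mathbb R^{m\times k}$ have orthonormal columns, and write $A=UU^TA+\alpha E$, where $\alpha=\|A-UU^TA\|_F>0$. Then $U$ and $E$ satisfy (2).

Suppose that $ZU=I$ and that the nonzero columns of $Z$ are indexed by $S$. The matrix $UZA$ has rank at most $k$, its rows lie in $\mathrm{span}(S)$, and $A-UZA=\alpha(E-UZE)$. Since $U^TE=0$,
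$$\|A-UZA\|_F^2=\big(1+\|ZE\|_F^2\big)\,\|A-UU^TA\|_F^2.\tag{5}$$

For a single run of length $r$, the matrix $W/r$ has $\mathsf E\|(W/r)E\|_F^2\le k/r$, but it is only an approximate left inverse of $U$. The natural repair, $(WU)^{-1}W$, introduces a correction that is correlated with $WE$. We avoid this by splitting the sample in two, a device known in statistics as cross-fitting [6].

Make two independent runs of the procedure of Section 2.2, of lengths $s_1=\lfloor r/2\rfloor$ and $s_2=\lceil r/2\rceil$. They give matrices $W_t$ and $\Delta_t$ for $t=1,2$. Call run $t$ *good* if $W_tU\succeq\frac{s_t}2I$. Let $Z_t=(W_tU)^{-1}W_t$ if run $t$ is good, and $Z_t=0$ otherwise. Define
$$Z=\frac1r\big(W_1+W_2-\Delta_1Z_2-\Delta_2Z_1\big).\tag{6}$$
This matrix has at most $r$ nonzero columns.

**Proposition 10.** *Let $k\ge2$, $r\ge400k^2$ and $\gamma=k^3/r^2$. With probability at least $3\gamma$,*
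$$ZU=I\qquad\text{and}\qquad\|ZE\|_F^2\le\frac kr(1+390\gamma).$$

*Proof.* If both runs are good, then $Z_1U=Z_2U=I$, and so
$$rZU=(s_1I+\Delta_1)+(s_2I+\Delta_2)-\Delta_1-\Delta_2=rI .$$
We have $s_t\ge200k^2$ and $s_t\ge r/3$. By Lemma 8, the probability that some run is not good is at most $54k/r^3\le\gamma$.

Next we bound $\mathsf E\|ZE\|_F^2$, without conditioning on the runs being good. Let $Y_t=Z_tE$. Whether or not run $t$ is good, $\|Y_t\|_F\le(2/s_t)\|W_tE\|_F$. Corollary 6 with $Y=0$ therefore gives
$$\phi:=\mathsf E\|Y_1\|_F^2+\mathsf E\|Y_2\|_F^2\le\frac{4k}{s_1}+\frac{4k}{s_2}\le\frac{16kr}{r^2-1}.$$
Write $rZE=D_1+D_2$, where
$$D_1=W_1E-\Delta_1Y_2,\qquad D_2=W_2E-\Delta_2Y_1 .$$
The matrix $Y_2$ is independent of run 1, and $Y_1$ is independent of run 2. Applying Corollary 6 to each run conditionally on the other, we get
$$\mathsf E\|D_1\|_F^2+\mathsf E\|D_2\|_F^2\le rk+12k^3\phi .$$

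It remains to bound the cross term. Given run 1, the matrix $W_1E$ is fixed and $D_2$ has mean zero, so $\mathsf E\langle W_1E,D_2\rangle=0$. Given run 2, the matrices $Y_2$ and $W_2E$ are fixed and $\Delta_1$ has mean zero, so $\mathsf E\langle\Delta_1Y_2,W_2E\rangle=0$. Hence, by Corollary 6 again,
$$2\,\mathsf E\langle D_1,D_2\rangle=2\,\mathsf E\langle\Delta_1Y_2,\Delta_2Y_1\rangle\le\mathsf E\|\Delta_1Y_2\|_F^2+\mathsf E\|\Delta_2Y_1\|_F^2\le12k^3\phi .$$
Altogether,
$$\mathsf E\|ZE\|_F^2\le\frac{rk+24k^3\phi}{r^2}\le\frac kr\left(1+\frac{384k^3}{r^2-1}\right)\le\frac kr(1+385\gamma).$$

By Markov's inequality, $\|ZE\|_F^2\le\frac kr(1+390\gamma)$ with probability at least $5\gamma/(1+390\gamma)$. This is at least $4\gamma$, since $\gamma\le400^{-2}$. Subtracting the probability that some run is not good leaves at least $3\gamma$. □

*Proof of Theorem 2.* Let $r$ be the claimed bound, and note that $r\ge k$. If $A$ has rank at most $k$, then at most $k$ rows span its row space and we are done. Otherwise let $U$ consist of the top $k$ left singular vectors, so that $UU^TA=A_k$. By (5), it suffices to find $Z$ with at most $r$ nonzero columns, $ZU=I$ and $\|ZE\|_F^2\le\epsilon$.

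If $k-1\le400\epsilon k^2$, then $r=\lceil k/\epsilon\rceil+k-1$, and Lemma 9 provides $Z$.

Otherwise $k\ge2$ and $\epsilon<1/(400k)$, so $r=\lceil k/\epsilon+400\epsilon k^2\rceil\ge400k^2$. Since $r\ge k/\epsilon$, we have $\gamma\le\epsilon^2k$, and therefore
$$\frac kr(1+400\gamma)\le\frac\epsilon r\left(\frac k\epsilon+400\epsilon k^2\right)\le\epsilon.\tag{7}$$
Now Proposition 10 provides $Z$. □

### 3.2 Efficient algorithm

Neither (5) nor Proposition 10 requires $U$ to consist of singular vectors. We may therefore start from a fast approximation, as given by Clarkson and Woodruff.

**Theorem 11 ([7]).** *Given $A\in\mathbb R^{m\times n}$ with $M$ nonzero entries, $k\le m$ and $0<\epsilon'<1$, one can compute in time $O(M)+\tilde O((m+n)\,\mathrm{poly}(k/\epsilon'))$ a matrix $U\in\mathbb R^{m\times k}$ with orthonormal columns such that, with probability at least $9/10$,*
$$\|A-UU^TA\|_F^2\le(1+\epsilon')\|A-A_k\|_F^2 .$$

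> **Low-Rank Approximation by Balanced Sampling**
>
> **Input:** $A\in\mathbb R^{m\times n}$, an integer $2\le k\le m$, and $0<\epsilon\le1/(400k)$.
>
> **Output:** a set $S$ of at most $r=\lceil k/\epsilon+400\epsilon k^2\rceil$ rows, and a factored matrix $\tilde A_k$ of rank at most $k$ with rows in $\mathrm{span}(S)$.
>
> 1. Set $\gamma=k^3/r^2$. Compute $U$ by Theorem 11 with $\epsilon'=5\gamma k/r$.
> 2. Compute $B=U^TA$ and the row lengths of $A-UB$. If they all vanish, choose $k$ indices $S$ with $U_S$ invertible, let $Z$ be $U_S^{-1}$ padded with zero columns, and go to Step 5.
> 3. Generate $\lceil1/\gamma\rceil$ independent copies of the matrix $Z$ in (6).
> 4. Among the copies with $ZU=I$, keep one that minimizes $\|ZA-B\|_F$. If there is none, report failure.
> 5. Output the set $S$ indexing the nonzero columns of $Z$, and $\tilde A_k=U\cdot(ZA)$.

**Theorem 12.** *The output satisfies $\|A-\tilde A_k\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2$ with probability at least $3/4$. The algorithm uses $O(Mk)+\tilde O((m+n)\,\mathrm{poly}(k/\epsilon))$ arithmetic operations.*

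*Proof.* If $A=UB$, the output equals $A$. Otherwise $ZA-B=\alpha ZE$ whenever $ZU=I$, so Step 4 minimizes $\|ZE\|_F$. Step 1 fails with probability at most $1/10$. The probability that no copy satisfies the conclusion of Proposition 10 is at most $(1-3\gamma)^{1/\gamma}\le e^{-3}$. Outside these two events, (5) and (7) bound the error ratio by
$$(1+\epsilon')\Big(1+\frac kr(1+390\gamma)\Big)\le1+\frac kr(1+390\gamma)+2\epsilon'=1+\frac kr(1+400\gamma)\le1+\epsilon .$$

For the running time, note that $r$, $1/\gamma$ and $1/\epsilon'$ are polynomial in $k/\epsilon$. In Step 2, if $a_i^T$ is row $i$ of $A$, the squared length of row $i$ of $A-UB$ is $\|a_i\|^2-2u_i^TBa_i+u_i^TBB^Tu_i$. Computing $B$ and all these values takes $O(Mk+(m+n)k^2)$ operations. One round of balanced sampling works with $m$ vectors of dimension $O(k^2)$ and takes $O(mk^4+k^6)$ operations, and there are $r\lceil1/\gamma\rceil$ rounds in all. Each product $ZA$ involves at most $r$ rows of $A$ and takes $O(nkr)$ operations. □

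## 4 Lower bound on the number of rows

The hard matrices of [9, 14] consist of many slightly perturbed copies of $k$ orthogonal directions. When $k$ divides $r$, a set of $r$ rows can cover these directions perfectly evenly. We keep the perturbations, but use a larger family of directions, in which an even cover would require many directions to be taken exactly half a time. A single row with ideal count $1/2$ is used in the lower bounds of [3]. Here we need quadratically many such directions, with rounding errors that cannot cancel.

**Proposition 13.** *Let $\mu\ge1$ and let $b$ be an integer with $2\le b\le3\mu$. There are finitely many unit vectors $v_j\in\mathbb R^b$ and weights $w_j>0$ with $\sum_jw_jv_jv_j^T=\mu I$ such that, for all integers $n_j$,*
$$\Big\|\sum_jn_jv_jv_j^T-\mu I\Big\|_F^2\ge\frac{b(b-1)}{16}.$$

*Proof.* The family has two kinds of vectors. First take $d_{ij}=(\delta_i-\delta_j)/\sqrt2$ for $i<j$, each with weight $1/2$. What remains of $\mu I$ is
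$$H=\mu I-\frac12\sum_{i<j}d_{ij}d_{ij}^T=\Big(\mu-\frac b4\Big)I+\frac14\mathbf 1\mathbf 1^T\succ0 .$$
Then take the unit vectors $z_i=H^{1/2}\delta_i/\sqrt{H_{ii}}$ with weights $H_{ii}$. They contribute $\sum_iH_{ii}z_iz_i^T=H$, so the total is $\mu I$.

For integer coefficients $n_i$ and $n_{ij}$, the matrix to be bounded is
$$D=\sum_i(n_i-H_{ii})z_iz_i^T+\sum_{i<j}\big(n_{ij}-\tfrac12\big)d_{ij}d_{ij}^T .$$
Let $Q=\sqrt{\mu-b/4}\;H^{-1/2}$. Then $\|Q\|_2=1$, each $Qz_i$ is a multiple of $\delta_i$, and $Qd_{ij}=d_{ij}$ because $d_{ij}\perp\mathbf 1$. So for $i<j$, the $(i,j)$ and $(j,i)$ entries of $QDQ$ equal $-\frac12(n_{ij}-\frac12)$, which is at least $1/4$ in absolute value. Hence $\|D\|_F^2\ge\|QDQ\|_F^2\ge b(b-1)/16$. □

We now place copies of this family in orthogonal blocks to obtain a hard matrix for rank $k$.

**Proposition 14.** *Let $r\ge k\ge2$ and $\mu=r/k$, and suppose that*
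$$0<\epsilon<\frac1\mu+\frac{\min\{k,\mu\}}{128\mu^3}.\tag{8}$$
*Then there is a matrix $A$ with $\|A-\pi_{\mathrm{span}(S)}(A)\|_F^2>(1+\epsilon)\|A-A_k\|_F^2$ for every set $S$ of at most $r$ rows.*

*Proof.* Let $b=\min\{k,\lceil2\mu\rceil\}$, so that $2\le b\le3\mu$. Split the coordinates of $\mathbb R^k$ into $\lfloor k/b\rfloor\ge k/(2b)$ blocks of size $b$ and some leftover coordinates. Put the family of Proposition 13 in each block, and a standard basis vector of weight $\mu$ in each leftover coordinate. This gives unit vectors $v_j\in\mathbb R^k$ with $\sum_jw_jv_jv_j^T=\mu I$, and hence $\sum_jw_j=r$.

Let $\mathcal N$ be the finite set of matrices $N=\sum_jn_jv_jv_j^T$ with nonnegative integers $n_j$ summing to $r$. We claim that every invertible $N\in\mathcal N$ satisfies
$$\frac1k\,\mathrm{tr}\,N^{-1}>\epsilon.\tag{9}$$
Write the eigenvalues of $N$ as $\mu+x_i>0$. Since $\mathrm{tr}\,N=r=k\mu$, the $x_i$ sum to zero, and so
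$$\mathrm{tr}\,N^{-1}=\sum_i\left(\frac1\mu-\frac{x_i}{\mu^2}+\frac{x_i^2}{\mu^2(\mu+x_i)}\right)=\frac k\mu+\frac1{\mu^2}\sum_i\frac{x_i^2}{\mu+x_i}.$$
The matrix $N$ is block diagonal. Consider one block of size $b$, and let $\tau\ge0$ be given by $\tau^2=\sum x_i^2$, summed over that block. By Proposition 13, $\tau\ge\tau_0:=\sqrt{b(b-1)}/4$. Also $\tau_0\le\mu$. The block's contribution to the last sum is therefore at least
$$\frac{\tau^2}{\mu+\tau}\ge\frac{\tau_0^2}{\mu+\tau_0}\ge\frac{b(b-1)}{32\mu}.$$
Summing over the blocks gives $\frac1k\mathrm{tr}\,N^{-1}\ge\frac1\mu+\frac{b-1}{64\mu^3}$. Since $b-1\ge b/2\ge\frac12\min\{k,\mu\}$, assumption (8) yields (9).

For singular $N\in\mathcal N$, we have $\mathrm{tr}(N+\eta I)^{-1}\to\infty$ as $\eta\to0$. Because $\mathcal N$ is finite, we can fix $\eta>0$ and an integer $L>r$ such that
$$\Big(1-\frac rL\Big)\Big(1+\frac1k\mathrm{tr}(N+\eta I)^{-1}\Big)>1+\epsilon\qquad\text{for all }N\in\mathcal N.\tag{10}$$

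Let $A$ have one row for each pair $(j,l)$ with $1\le l\le L$, namely
$$\sqrt{\frac{w_j}{rL}}\ \Big(v_j^T,\ \sqrt\eta\,\delta_{(j,l)}^T\Big).$$
Thus each row has a private coordinate in addition to the first $k$. Zeroing the private coordinates leaves a matrix of rank $k$, so $\|A-A_k\|_F^2\le\eta$.

Enlarging $S$ can only decrease the error, so assume $|S|=r$. Let $V$ be the $r\times k$ matrix with one row $v_j^T$ for each $(j,l)\in S$. Then $N=V^TV\in\mathcal N$. The squared distance from a row $(j,l)\notin S$ to $\mathrm{span}(S)$ is
$$\frac{w_j}{rL}\Big(\eta+\min_{c\in\mathbb R^r}\big\{\|v_j-V^Tc\|^2+\eta\|c\|^2\big\}\Big)=\frac{\eta\,w_j}{rL}\Big(1+v_j^T(N+\eta I)^{-1}v_j\Big).$$
For each $j$, at least $L-r$ of the rows $(j,l)$ lie outside $S$. Using $\sum_jw_j=r$, $\sum_jw_jv_jv_j^T=(r/k)I$ and (10), we conclude that
$$\|A-\pi_{\mathrm{span}(S)}(A)\|_F^2\ge\eta\Big(1-\frac rL\Big)\Big(1+\frac1k\mathrm{tr}(N+\eta I)^{-1}\Big)>(1+\epsilon)\|A-A_k\|_F^2 .\qquad\square$$

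*Proof of Theorem 3.* Let $r$ be the largest integer strictly below $k/\epsilon+\frac1{150}\min\{k,\epsilon k^2\}$. Then $r\ge k$, and it suffices to check (8) for $\mu=r/k$. This is immediate if $\mu\le1/\epsilon$, so suppose $\mu>1/\epsilon$. By the choice of $r$,
$$\epsilon\mu<1+\frac{\epsilon^2}{150}\min\{k,1/\epsilon\}\le1.01 .$$
Substituting $\epsilon<1.01/\mu$ and $1/\epsilon<\mu$ in the middle expression gives
$$\epsilon\mu<1+\frac{1.01^2\min\{k,\mu\}}{150\mu^2}<1+\frac{\min\{k,\mu\}}{128\mu^2},$$
which is (8). □

## 5 Discussion

We have not optimized the constants $400$ and $1/150$. In the range $k^{-2}\ll\epsilon\ll k^{-1}$, does $(R(k,\epsilon)-k/\epsilon)/(\epsilon k^2)$ tend to a limit, and what is it?

Our algorithm is randomized, and the polynomial in $k/\epsilon$ in its running time is large. Can the same number of rows be found deterministically, in time comparable to that of volume sampling?
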